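\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\topic}[1]{\subsubsection*{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{On the mean-square error of increasing precision methods:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the results of Pfeiffer and Sato on the exact asymptotic mean-square error of stochastic gradient descent with a growing number of samples per iteration, known as \textit{increasing precision} (IP). The Hessian-preconditioned method and the averaged method are both treated by summing the update rule and applying one moment estimate, which follows from Taylor's formula and induction. No central limit theorem, almost sure convergence or linearized process is used. The original statements are false as printed in some extreme cases, for which we give counterexamples. With two tacit hypotheses made explicit, our proof covers every original choice of parameters for which the conclusions are true. For the averaged method, it also shows that four moments of the noise always suffice.
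\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the minimization of a strongly convex function $f:\mathbb{R}^n\to\mathbb{R}$ by the iteration
\begin{equation}
x_{k+1}=x_k-a_kDg_k,\qquad g_k=\nabla f(x_k)+\cE_k, \label{eq:update}
\end{equation}
where $a_k\sim k^{-\alpha}$, $D$ is a preconditioner, and $g_k$ is an unbiased gradient estimate computed from $N_k=\Theta(k^q)$ samples. Let $x^*$ be the minimizer, $S=\nabla^2f(x^*)$, $\Sigma^2$ the limit of $N_k\operatorname{Var}[\cE_k]$, and $t_k=N_1+\dots+N_k$ the total cost.

Pfeiffer and Sato~\cite{ps} studied two versions of this scheme for Monte Carlo least-squares problems. \textit{Hessian-preconditioned IP} takes $\alpha=1$ and $D=(1+q)S^{-1}$, and outputs $x_{k+1}$. \textit{Averaged IP} (aIP) takes $\alpha<1$ and any $D$, and outputs
\[
\bar x_{k+1}=\frac1{t_k}\sum_{i=1}^kN_ix_{i+1}.
\]
Their main result, stated as two theorems in \cite[Section~7.1]{ps}, is that the output $z_{k+1}$ of either method satisfies
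\begin{equation}
t_k\,E\big[(z_{k+1}-x^*)(z_{k+1}-x^*)^T\big]\longrightarrow S^{-1}\Sigma^2S^{-1}. \label{eq:main}
\end{equation}

We obtain Equation~\ref{eq:main} from the more informative expansion
\begin{equation}
t_k(z_{k+1}-x^*)=-S^{-1}Z_k+o(\sqrt{t_k})\ \text{ in }L^2,\qquad Z_k=\sum_{i=1}^kN_i\cE_i. \label{eq:expansion}
\end{equation}
The terms of $Z_k$ are orthogonal, so the limiting matrix can be read off at once. Equation~\ref{eq:expansion} in turn comes from summing Equation~\ref{eq:update}: the sum telescopes for IP, and is taken by parts for aIP.

Section~\ref{sec:prelim} fixes the assumptions, Section~\ref{sec:limitations} compares them with those of~\cite{ps}, and Section~\ref{sec:analysis} gives the proofs. The appendices contain one borderline case, the counterexamples, and a weaker conclusion that holds even where Equation~\ref{eq:main} fails.

\subsection{Related work}

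\topic{The original proof}
The argument in~\cite{ps} bounds the even moments of the error by induction on their order, in four regimes, and deduces almost sure convergence and an almost sure rate. For IP it then invokes Fabian's central limit theorem~\cite{fabian}. For aIP it follows Ruppert~\cite{ruppert}: the iterates are compared with a linearized process through Chung's lemma~\cite{chung}, and the covariance of that process is evaluated through matrix products and integrals of matrix exponentials. Here Lemma~\ref{lem:moment} replaces the first step, and the other steps are not needed.

\topic{Averaging}
Iterate averaging is due to Ruppert~\cite{ruppert} and to Polyak and Juditsky~\cite{pj}. We borrow the summation by parts from the analysis of Bach and Moulines~\cite{bm}. The closest work we know is its extension to growing batches by Godichon-Baggioni, Werge and Wintenberger~\cite{gww}. They solve separate recursions for the second and fourth moments and obtain a non-asymptotic upper bound on the mean-square error with the optimal leading term, for $q<1$, $\alpha>1/2$ and stochastic gradients that are Lipschitz in mean. Central limit theorems for averaged multilevel schemes are proved in~\cite{dereich}. For Markovian noise, Borkar et al.~\cite{borkar} obtain convergence of covariances by combining a central limit theorem with moment bounds.

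\topic{Moment estimates}
The bound in Lemma~\ref{lem:moment} is essentially that of Dereich and M\"uller-Gronbach~\cite[Proposition~2.2 and Corollary~2.5]{dmg}, whose proof uses a modified Burkholder--Davis--Gundy inequality. One-step recursions for a single $L^p$ norm are also known; see Li et al.~\cite{li} for constant steps. The Taylor--H\"older inequality that we use is standard in martingale theory, and it is folklore that Newton steps of size $1/k$ compute a running mean. Our contribution is to show that these elementary devices suffice for both theorems, and to determine how many moments IP needs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Remarks on notation}
Vectors are measured in the norm $|u|=(u^TD^{-1}u)^{1/2}$, and $\|X\|_p=(E|X|^p)^{1/p}$. The letter $C$ stands for constants independent of $k$. We put $t_0=N_0=0$ and
\[
y_k=x_k-x^*,\qquad r_k=\nabla f(x_k)-Sy_k,\qquad\text{so that}\qquad g_k=Sy_k+r_k+\cE_k.
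\]
Sums will be estimated with the inequality
\begin{equation}
(b-b')/\sqrt b\le2\big(\sqrt b-\sqrt{b'}\big)\qquad(0\le b'\le b,\ b>0). \label{eq:sqrt}
\end{equation}
In particular, when $t_k\to\infty$ it gives $\sum_{i\le k}o(N_i/\sqrt{t_i})=o(\sqrt{t_k})$.

\subsection{Assumptions}
We are given a filtration $(\cF_k)$ for which $x_1$ is $\cF_0$-measurable, $\cE_k$ is $\cF_k$-measurable and $E[\cE_k|\cF_{k-1}]=0$.

\begin{assumption}\label{as:convex}
$f$ is twice differentiable, and the eigenvalues of $\nabla^2f(x)$ lie in a fixed compact subinterval of $(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:moments}
For some real $M\ge2$, $E|x_1|^M<\infty$ and $E[|\cE_k|^M\,|\,\cF_{k-1}]\le CN_k^{-M/2}$.
\end{assumption}
\begin{assumption}\label{as:steps}
$D$ is symmetric positive definite, and $a_k=(k+c)^{-\alpha}$ with $c\ge0$, $0<\alpha\le1$. The sequence $(N_k)_{k\ge1}$ is positive and nondecreasing, and $N_k\sim\nu k^q$ with $\nu>0$, $q\ge0$.
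\end{assumption}
\begin{assumption}\label{as:cov}
$N_kE[\cE_k\cE_k^T|\cF_{k-1}]=U_k(x_k)$, where $U_k(x)\to\Sigma^2$ as $(k,x)\to(\infty,x^*)$.
\end{assumption}
\begin{assumption}\label{as:C3}
$f$ is of class $C^3$ near $x^*$.
\end{assumption}

Assumptions~\ref{as:convex}--\ref{as:steps} are in force throughout. They give $t_k\sim\nu k^{1+q}/(1+q)$,
\[
\gamma:=\inf_{x\ne x^*}\frac{(x-x^*)^T\nabla f(x)}{|x-x^*|^2}>0,
\qquad
L:=\sup_{x\ne x^*}\frac{|D\nabla f(x)|}{|x-x^*|}<\infty .
\]

\section{Limitations and generalizations}
\label{sec:limitations}

The theorems of~\cite{ps} cannot be proved exactly as printed. These are all the differences between their hypotheses and ours; the examples are in Appendix~\ref{sec:examples}.

\begin{itemize}
\item \textit{Initial point.} No integrability of $x_1$ is stated in~\cite{ps}, although the moment bounds there presuppose it. We include it in Assumption~\ref{as:moments}. Any deterministic start qualifies.

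\item \textit{Noise covariance.} In~\cite{ps}, $U_k$ is assumed to converge near $x^*$ to a continuous function with value $\Sigma^2$ at $x^*$. If the convergence is locally uniform, as it is for the Monte Carlo estimator of that paper, Assumption~\ref{as:cov} follows. If it is merely pointwise, both theorems are false (Example~1).

\item \textit{Moments for IP.} The printed condition is $M\ge2\lfloor1/\min\{1+q,2\gamma\}\rfloor+2$. The correct one is
\[
M>2\quad\text{and}\quad M\gamma\ge1+q.
\]
We prove the theorem under this condition, and it is false for every other possible triple $(M,\gamma,q)$ (Examples~2 and~3). The gap in the original argument is that Fabian's theorem requires a Lindeberg condition and yields convergence in law, not of second moments.

\item \textit{Moments for aIP.} The printed conditions are $\alpha>(1-q)/2$ and that the integer $M$ be at least $2\lfloor1/(\alpha+q)\rfloor+2$ and $2\lfloor1/(\alpha-\frac{1-q}2)\rfloor+2$. We need only
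\[
\min\{M,4\}\,(\alpha+q)>2(1+q).
\]
For $M\ge4$ this is just $\alpha>(1-q)/2$, so the number of moments no longer blows up as $\alpha\downarrow(1-q)/2$. For $M=3$ the printed conditions force $2\alpha+q>3$, which implies our $3\alpha+q>2$. For the remaining value $M=2$ the theorem is false (Example~3).
\end{itemize}

In all the excluded cases, Equation~\ref{eq:expansion} still holds in probability (Appendix~\ref{sec:probability}).

\section{Theoretical analysis}
\label{sec:analysis}

Lemma~\ref{lem:moment} is the moment estimate, and Lemma~\ref{lem:noise} records what orthogonality says about $Z_k$. Theorems~\ref{thm:ip} and~\ref{thm:aip} then sum the update rule for IP and aIP.

\begin{lemma}\label{lem:moment}
Let $0<s\le(\alpha+q)/2$, with $s<\gamma$ if $\alpha=1$. Then $\|y_k\|_M=O(k^{-s})$.
\end{lemma}

\begin{proof}
The second derivative of $u\mapsto|u|^M$ in a direction $v$ is at most $M^2|u|^{M-2}|v|^2$. If $X,Y\in L^M$ and $E[Y|X]=0$, the linear term in Taylor's formula for $|X+Y|^M$ has mean zero, and H\"older's inequality applied to the remainder gives
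\begin{equation}
\|X+Y\|_M^M\le\|X\|_M^M+M^2\big(\|X\|_M+\|Y\|_M\big)^{M-2}\|Y\|_M^2. \label{eq:taylor}
\end{equation}
Write $y_{k+1}=X_k+Y_k$, with $X_k=y_k-a_kD\nabla f(x_k)$ and $Y_k=-a_kD\cE_k$. Expanding the square, $|X_k|^2\le(1-2\gamma a_k+L^2a_k^2)|y_k|^2$. Hence, with $\theta_k=\exp(-\gamma a_k+L^2a_k^2/2)$,
\begin{equation}
|X_k|\le\theta_k|y_k|,\qquad \|Y_k\|_M\le Ca_kN_k^{-1/2}\le C\sqrt{a_k}\,k^{-s}. \label{eq:step}
\end{equation}
In particular every $y_k$ is in $L^M$. By the condition on $s$, there are $\mu>0$ and $k_0$ such that $(1+1/k)^{sM}\theta_k^M\le1-\mu a_k$ for $k\ge k_0$.

Suppose that $k^s\|y_k\|_M\le K$ for some $k\ge k_0$ and $K\ge1$. By Equations~\ref{eq:taylor} and~\ref{eq:step},
\[
\big((k+1)^s\|y_{k+1}\|_M\big)^M\le(1-\mu a_k)K^M+Ca_kK^{M-2},
\]
with $C$ independent of $K$. The right side is at most $K^M$ if $K^2\ge C/\mu$. Choosing such a $K$, large enough for the bound to hold at $k_0$, proves the lemma by induction.
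\end{proof}

\begin{lemma}\label{lem:noise}
We have $\|Z_k\|_2=O(\sqrt{t_k})$, and $\|\sum_{i\le k}w_i\cE_i-Z_k\|_2=o(\sqrt{t_k})$ for any deterministic weights $w_k\sim N_k$. Under Assumption~\ref{as:cov}, Equation~\ref{eq:expansion} implies Equation~\ref{eq:main}.
\end{lemma}

\begin{proof}
The $\cE_i$ are orthogonal and $\|\cE_i\|_2^2\le C/N_i$, so the two squared norms are $\sum_{i\le k}O(N_i)$ and $\sum_{i\le k}o(N_i)$. The matrices $U_i(x_i)$ are uniformly bounded by Assumption~\ref{as:moments}, and tend to $\Sigma^2$ in probability because $\|y_i\|_2\to0$ by Lemma~\ref{lem:moment}. Therefore
\[
t_k^{-1}E[Z_kZ_k^T]=t_k^{-1}\sum_{i\le k}N_iE[U_i(x_i)]\longrightarrow\Sigma^2,
\]
and the last claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[IP]\label{thm:ip}
Under Assumptions~\ref{as:convex}--\ref{as:steps}, let $\alpha=1$, $D=(1+q)S^{-1}$, $M>2$ and $M\gamma\ge1+q$. Then $z_k=x_k$ satisfies Equation~\ref{eq:expansion}, and hence, under Assumption~\ref{as:cov}, Equation~\ref{eq:main}.
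\end{theorem}

\begin{proof}
For every $\delta>0$,
\begin{equation}
E\big[|y_k|^2;\,|y_k|>\delta\big]\le\delta^{2-M}E\big[|y_k|^M;\,|y_k|>\delta\big]=o(1/t_k). \label{eq:tail}
\end{equation}
If $M\gamma>1+q$, this is Lemma~\ref{lem:moment} with $\frac{1+q}M<s<\min\{\gamma,\frac{1+q}2\}$. The case $M\gamma=1+q$ is checked in Appendix~\ref{sec:endpoint}. Given $\varepsilon>0$, differentiability of $\nabla f$ at $x^*$ provides a $\delta$ such that $|r_k|\le\varepsilon|y_k|$ when $|y_k|\le\delta$, while $|r_k|\le C|y_k|$ always. Thus $\|r_k\|_2\le\varepsilon\|y_k\|_2+o(t_k^{-1/2})$ for every $\varepsilon$, and so
\[
\|r_k\|_2=o(m_k/\sqrt{t_k}),\qquad\text{where } m_k=\max\Big\{1,\ \max_{i\le k}\sqrt{t_i}\,\|y_i\|_2\Big\}.
\]

Put $w_k=(1+q)a_kt_k\sim N_k$. Multiplied by $t_k$, the update rule reads
\[
t_ky_{k+1}-t_{k-1}y_k=-w_kS^{-1}\cE_k+\big[(N_k-w_k)y_k-w_kS^{-1}r_k\big],
\]
and the bracket has $L^2$ norm $o(m_kN_k/\sqrt{t_k})$. Sum over the iterations. As $m_k$ is nondecreasing, Equation~\ref{eq:sqrt} and Lemma~\ref{lem:noise} give
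\[
\|t_ky_{k+1}+S^{-1}Z_k\|_2=o(m_k\sqrt{t_k}).
\]
For large $k$ this implies $\sqrt{t_{k+1}}\,\|y_{k+1}\|_2\le C+m_k/2$, hence $m_{k+1}\le\max\{m_k,2C\}$. So $m_k$ is bounded, and the last display is Equation~\ref{eq:expansion}.
\end{proof}

\begin{theorem}[aIP]\label{thm:aip}
Under Assumptions~\ref{as:convex}--\ref{as:steps} and~\ref{as:C3}, let $\alpha<1$ and $p(\alpha+q)>2(1+q)$, where $p=\min\{M,4\}$. Then $z_k=\bar x_k$ satisfies Equation~\ref{eq:expansion}, and hence, under Assumption~\ref{as:cov}, Equation~\ref{eq:main}.
\end{theorem}

\begin{proof}
Assumptions~\ref{as:convex} and~\ref{as:C3} give $|r_k|\le C\min\{|y_k|,|y_k|^2\}\le C|y_k|^{p/2}$. By Lemma~\ref{lem:moment} with $s=(\alpha+q)/2$,
\[
\|r_k\|_2^2\le C\|y_k\|_p^p=O(k^{-p(\alpha+q)/2})=o(1/t_k).
\]

Put $w_i=N_{i-1}\sim N_i$ and $b_i=w_i/a_i$. The sequence $b_i$ is nondecreasing, with $b_1=0$ and $b_i=\Theta(i^{\alpha+q})=o(t_i)$. Since $w_iDg_i=b_i(y_i-y_{i+1})$,
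\[
D\sum_{i=1}^kw_ig_i=\sum_{i=2}^k(b_i-b_{i-1})y_i-b_ky_{k+1}.
\]
Lemma~\ref{lem:moment} gives $\|y_i\|_2\le C/\sqrt{b_i}$ for $i\ge2$, so by Equation~\ref{eq:sqrt} the right side has $L^2$ norm $O(\sqrt{b_k})=o(\sqrt{t_k})$. Together with Lemma~\ref{lem:noise}, these estimates yield, in $L^2$,
\[
t_kS(\bar x_{k+1}-x^*)=\sum_{i=1}^{k+1}w_iSy_i=\sum_{i=1}^{k+1}w_i(g_i-r_i-\cE_i)=-Z_{k+1}+o(\sqrt{t_k}).
\]
Finally, $\|Z_{k+1}-Z_k\|_2=O(\sqrt{N_{k+1}})=o(\sqrt{t_k})$.
\end{proof}

\section{Conclusion}

IP and aIP have the same asymptotic error matrix because, to first order in $L^2$, the error of each is $-S^{-1}$ times the cost-weighted mean of its gradient noise. Summing the update rule exhibits this mean, and one moment bound disposes of the rest. We have not determined the sharp moment condition for aIP when $2<M<4$; the undecided parameters lie outside the range claimed in~\cite{ps}.

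\appendix

\section{The borderline case $M\gamma=1+q$}
\label{sec:endpoint}

We verify Equation~\ref{eq:tail} when $\alpha=1$, $M>2$ and $M\gamma=1+q$, in the notation of Lemma~\ref{lem:moment}. Let $\pi_k=\theta_1\cdots\theta_{k-1}=\Theta(k^{-\gamma})$, so that $\pi_k^M=\Theta(1/t_k)$. The numbers $v_k=\|Y_k\|_M/\pi_{k+1}=O(k^{\gamma-1-q/2})$ are square summable, since $2\gamma<1+q$. Given $0<\varepsilon<1$, fix $j$ with $2^MM^2\sum_{i\ge j}v_i^2\le\varepsilon^M$. For $k\ge j$ put
\[
R_k=|y_j|\,\pi_k/\pi_j,\qquad e_k=(|y_k|-R_k)_+,\qquad u_k=\|e_k\|_M/\pi_k .
\]

Let $X_k'$ be $X_k$ minus its radial projection onto the ball $\{|u|\le R_{k+1}\}$. It is $\cF_{k-1}$-measurable, $|X_k'|=(|X_k|-\theta_kR_k)_+\le\theta_ke_k$, and $e_{k+1}\le|X_k'+Y_k|$. Equation~\ref{eq:taylor} therefore gives
\[
u_{k+1}^M\le u_k^M+M^2(u_k+v_k)^{M-2}v_k^2 .
\]
As $u_j=0$ and $v_k\le1$, induction yields $u_k^M\le2^MM^2\sum_{j\le i<k}v_i^2\le\varepsilon^M$.

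When $|y_k|>\delta$, we have $|y_k|\le2(|y_k|-\delta/2)\le2e_k+2(R_k-\delta/2)_+$. Moreover $\|(R_k-\delta/2)_+\|_M/\pi_k\to0$ by dominated convergence. Hence $E[|y_k|^M;\,|y_k|>\delta]\le(2\varepsilon+o(1))^M\pi_k^M$, and $\varepsilon$ was arbitrary.\qed

\section{Counterexamples to the printed statements}
\label{sec:examples}

Take $n=1$, $x_1=x^*=0$, $N_k=k^q$ and $D=1+q$, so that $t_k\sim k^D/D$, and take $c$ so large that $2Da_1<1$. For $0<\lambda\le2$ let
\[
f'(x)=\lambda x+(1-\lambda)\tanh x .
\]
Then Assumptions~\ref{as:convex} and~\ref{as:C3} hold, $S=1$ and $\gamma=D\min\{1,\lambda\}$. In each example $U_k(x)\to1$ for every $x$, so the limit asserted in~\cite{ps} for the left side of Equation~\ref{eq:main} is $1$.

\subsection*{Example 1: pointwise convergence of $U_k$}
Let $\lambda=1$ and $\cE_k=\sqrt{U_k(x_k)/N_k}\,G_k$, with independent standard Gaussians $G_k$, where $U_k(x)=4$ if $0<|x|<1/\log(k+1)$ and $U_k(x)=1$ otherwise. Assumption~\ref{as:moments} holds for every $M$. For $k\ge2$ we have $x_k\ne0$ almost surely, so Lemma~\ref{lem:moment} and Chebyshev's inequality give $E[U_k(x_k)]\to4$. Equation~\ref{eq:expansion} was proved without Assumption~\ref{as:cov}, and shows that the limit is $4$ for both methods.

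\subsection*{Example 2: IP with $M\gamma<1+q$}
Let $\lambda=\gamma/D<1/M$ and choose $M<\beta<1/\lambda$. Take independent symmetric noises, with $P[\cE_1>u]=u^{-\beta}/2$ for $u\ge1$ and $\cE_k=\pm N_k^{-1/2}$ for $k\ge2$. All five assumptions hold. For $k\ge2$, $x_{k+1}$ differs from $(1-\gamma a_k)x_k$ by at most $2Da_k=\gamma a_k\cdot2/\lambda$. By induction, $x_k$ differs from $P_kx_2$ by at most $2/\lambda$, where $P_k=\prod_{i=2}^{k-1}(1-\gamma a_i)=\Theta(k^{-\gamma})$. Since $x_2=-Da_1\cE_1$,
\[
E[x_k^2]\ge P\big[P_kx_2>1+2/\lambda\big]=\Theta(k^{-\gamma\beta}).
\]
As $\gamma\beta<1+q$, the limit is $+\infty$. The values $q=1$, $\gamma=2/5$, $M=4$ fall under this example and satisfy the printed condition.

\subsection*{Example 3: $M=2$}
Let $\lambda=2$. Take independent symmetric noises with $\cE_k=\pm2^kN_k^{-1/2}$ with total probability $4^{-k}$, and $\cE_k=0$ otherwise. All five assumptions hold with $M=2$. Put $j=\lceil\sqrt k\rceil$. Outside an event of probability $O(4^{-j})$ there is no noise from time $j$ on, and then $|x_k|\le|x_j|\prod_{i=j}^{k-1}(1-Da_i)\le Ck^{-D/2}|x_j|$. Since $\|x_j\|_2\to0$ by Lemma~\ref{lem:moment},
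\[
g_k=2x_k+\tilde r_k+\cE_k,\qquad \tilde r_k=-\tanh x_k,\qquad\|\tilde r_k\|_2=o(t_k^{-1/2}).
\]

If $\alpha<1$, the summation in the proof of Theorem~\ref{thm:aip} applies with $2$ and $\tilde r_k$ in place of $S$ and $r_k$. The limit for aIP is thus $1/4$.

If $\alpha=1$, let $T_k=\prod_{i\le k}(1-2Da_i)^{-1}\sim Ck^{2D}$. Then $x_{k+1}=-DT_k^{-1}\sum_{i\le k}a_iT_i(\cE_i+\tilde r_i)$. The $\tilde r_i$ contribute $o(t_k^{-1/2})$ in $L^2$, and the noise part has variance asymptotic to $D^2k^{-4D}\sum_{i\le k}i^{3D-1}\sim1/(3t_k)$. The limit for IP is thus $1/3$. Here $\gamma=1+q$, which is the largest value possible for IP (let $x\to x^*$ in the definition of $\gamma$). Any smaller value is obtained by appending an independent coordinate with $\lambda=\gamma/D$ and noise $\pm N_k^{-1/2}$.

The printed conditions allow $M=2$ in the one-dimensional example when $q>0$ for IP, and when $2\alpha+q>3$ for aIP.

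\section{Convergence in probability with two moments}
\label{sec:probability}

\begin{proposition}
In Theorem~\ref{thm:ip}, and in Theorem~\ref{thm:aip} with $\alpha>(1-q)/2$, replace the conditions involving $M$ by $M=2$, and allow any $\cF_0$-measurable $x_1$. Then
\[
t_k^{-1/2}\big(t_k(z_{k+1}-x^*)+S^{-1}Z_k\big)\to0\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
By conditioning on $\{|x_1|\le R\}\in\cF_0$ and letting $R\to\infty$, we may suppose that $x_1$ is bounded. For aIP, $\|r_k\|_1\le C\|y_k\|_2^2=O(k^{-\alpha-q})=o(t_k^{-1/2})$, so the proof of Theorem~\ref{thm:aip} gives the expansion in $L^1$.

For IP, $E[|y_{k+1}|^2\,|\,\cF_{k-1}]\le|y_k|^2+C/k^2$ for large $k$. Thus $|y_k|^2+C\sum_{i\ge k}i^{-2}$ is eventually a nonnegative supermartingale and converges almost surely. The limit is $0$ by Lemma~\ref{lem:moment}. By Egorov's theorem, $y_k\to0$ uniformly on an event $B$ of probability as close to $1$ as we wish. Restricted to $B$, the left side of Equation~\ref{eq:tail} vanishes for large $k$. The rest of the proof of Theorem~\ref{thm:ip} uses only pathwise relations, the triangle inequality and the upper bounds of Lemma~\ref{lem:noise}, so it remains valid for the seminorm $\|\mathbf 1_B\,\cdot\,\|_2$.
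\end{proof}

\end{document}
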